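\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\myb}[1]{\boldsymbol{#1}}
\newcommand{\dl}{\myb{\delta}}
\newcommand{\bmu}{\myb{\mu}}
\newcommand{\bc}{\myb{c}}
\newcommand{\be}{\myb{e}}
\newcommand{\bs}{\myb{s}}
\newcommand{\bx}{\myb{x}}
\newcommand{\by}{\myb{y}}
\newcommand{\bI}{\myb{I}}
\newcommand{\bJ}{\myb{J}}
\newcommand{\bS}{\myb{S}}
\newcommand{\bU}{\myb{U}}
\newcommand{\bV}{\myb{V}}
\newcommand{\bY}{\myb{Y}}
\newcommand{\bZ}{\myb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EP}{\mathsf{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{RandShift: Model Privacy in Every Direction via Shifts of Optimal Secret Rate}
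\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized shifts are designed to hide a federated model from an eavesdropper. The ModShift scheme of Kherani and Mitra sets one eigenvalue of the eavesdropper's $d\times d$ Fisher Information Matrix to zero and reduces none of the other $d-1$. We make all $d$ eigenvalues exponentially small in $d$, uniformly over the updates, while the server's iterates remain unchanged. The least secret channel rate at which this is possible is shown to be exactly $\log_2(1+\sqrt{P})$ bits per coordinate, where $P$ is the eavesdropper's signal-to-noise ratio without shifts. More generally, we determine the exact large-$d$ tradeoff between secret rate and Fisher information for every power budget that would suffice for unprotected transmission. An explicit design for every $d$ is also given. The privacy guarantee covers the whole training transcript and every estimator of the model.
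\end{abstract}

\section{Introduction}
Agents in federated learning send model updates to a server in place of their data \cite{mcmahan}. An eavesdropper (Eve) can accumulate these updates just as the server (Bob) does, so the trained model is itself exposed.

The resulting question of {\bf model privacy} is studied for sequential queries in \cite{xu} and for one compromised link in \cite{maity}. ModShift \cite{modshift} treats the case in which every uplink is overheard. Each agent adds $f(\dl)\myb{1}$ to its update $\dl\in\R^d$ and sends the scalar $f(\dl)$ to Bob in secret. The main result, \cite[Prop.~1]{modshift}, is that if $\nabla f^T\myb{1}=-1$, then Eve's Fisher Information Matrix (FIM) has eigenvalues
\begin{equation}
\label{old}
0,\;1,\;\dots,\;1,\;d\|\nabla f\|^2,
\end{equation}
in units where the FIM without shifts is $\bI$. Block ModShift \cite{block} obtains a singular FIM over several rounds. MaxModShift \cite{maxmod} allows a general shift direction and enlarges the shift under a power constraint. In all three works the guarantee on the FIM is singularity. As (\ref{old}) shows, this can leave $d-1$ directions unprotected. We ask how to suppress the {\bf entire} FIM, and how many secret bits that takes.

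Our approach draws on several known tools. Partial cancellation of a signal, combined with Gaussian signaling, is used in state masking \cite{merhav}, where the added vector is limited in power but need not have a short description. We generate such vectors from a finite list by soft covering \cite{wyner,cuffhp}, with a selection rule adapted from the likelihood encoder of channel synthesis \cite{cuff}. Our explicit design uses the flatness of periodized Gaussians, as in lattice wiretap coding \cite{ling}. The converse uses a triangular change of variables, an idea taken from Rioul's proof of the entropy power inequality \cite{rioul}. The new technical steps are a form of soft covering that controls the FIM at every update (Lemma~\ref{cover}) and an entropy inequality that matches it (Lemma~\ref{entropy}).

Our contributions are as follows.
\begin{enumerate}
\item The spectrum (\ref{old}) is replaced by one in which all $d$ eigenvalues are at most $e^{-cd}$. The secret is one integer per update, and Bob loses no accuracy.
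\item The optimal length of this integer is found to be $d\log_2(1+\sqrt P)+o(d)$ bits. For each fixed eigenvalue level $\lambda\in(0,1)$ and each power budget $\Gamma\ge P$, the optimal rate is also found exactly (Proposition~\ref{main}). Joint design across agents and rounds cannot lower it.
\item A coordinatewise design makes the whole FIM arbitrarily small for every $d$ and every $\dl\in\R^d$ (Proposition~\ref{lattice}). The exact zero in (\ref{old}) can be retained.
\item Eve's full transcript is shown to be almost independent of the data, so that no estimator of the model improves appreciably on a blind guess (Proposition~\ref{conv}).
\end{enumerate}

\section{System Model}
We use the setting of \cite{modshift}. Bob and $K$ agents run FedAvg \cite{mcmahan} for $N$ rounds to learn $\myb{w}^*\in\R^d$. Agent $k$ holds $m_k$ of the $m$ data points. In round $n$ it trains locally, starting from $\myb{w}(n)$, and the change in its local model is the update $\dl_k(n)$. It transmits $\dl_k(n)+\bS_k(n)$ on its own channel, where $\bS_k(n)\in\R^d$ is a shift. Receiver $u\in\{B,E\}$ observes
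\begin{equation}
\by_k^u(n)=\dl_k(n)+\bS_k(n)+\myb{z}_k^u(n),
\end{equation}
with white Gaussian noise $\myb{z}_k^u(n)$. A message on a secret channel identifies the shift to Bob, who computes
\begin{equation}
\label{bob}
\myb{w}(n+1)=\myb{w}(n)+\sum_{k=1}^K\frac{m_k}{m}\big(\by_k^B(n)-\bS_k(n)\big).
\end{equation}
Eve knows the design and hears all uplinks. She hears neither the secret channel nor the downlink.

In \cite{modshift}, Eve's noise is complex with variance $\sigma_E^2/h_k^E(n)^2$. The signals are real, so only the real part of her observation is informative. We scale the signals so that its noise has unit variance. Dropping $k$ and $n$, she observes
\begin{equation}
\label{eve}
\bY=\dl+\bS+\bZ,\qquad \bZ\sim\mathcal N(\myb{0},\bI).
\end{equation}
If $p_{\dl}$ is the density of $\bY$ given $\dl$, her FIM is
\begin{equation}
\bJ(\dl)=\E\big[\nabla_{\dl}\log p_{\dl}(\bY)\,\nabla_{\dl}\log p_{\dl}(\bY)^T\big].
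\end{equation}
The agents need only a positive lower bound on Eve's noise variance, since further noise cannot increase the FIM or a total variation distance.

Logarithms are natural unless marked otherwise. We write $\varphi_t$ for the density of $\mathcal N(\myb{0},t\bI)$ and $\TV$ for total variation distance. Differential entropy is $h(\cdot)$, and $\EP(\cdot)=e^{2h(\cdot)/d}/(2\pi e)$ is the entropy power, conditional or not. We often use the maximum entropy bound $\EP(\bU)\le\E\|\bU\|^2/d$.

\section{Proposed Scheme: RandShift}
A \emph{shift design} of size $M$ consists of public vectors $\bc_1,\dots,\bc_M\in\R^d$ and probabilities $q_1(\dl),\dots,q_M(\dl)$ that are continuously differentiable in $\dl$. The agent draws $i$ with probability $q_i(\dl)$, sets $\bS=\bc_i$ and sends $i$ secretly. Thus
\begin{equation}
\label{mix}
p_{\dl}(\by)=\sum_{i=1}^M q_i(\dl)\,\varphi_1(\by-\dl-\bc_i).
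\end{equation}
Differentiability ensures that the FIM is defined. The \emph{secret rate} is $(\log M)/d$.

RandShift has parameters $a\in[0,1]$ and $W>0$. Put
\begin{equation}
b=1-a,\qquad \tau=\frac{W}{1+W}.
\end{equation}
The scheme imitates the ideal shift $\bS^\circ\sim\mathcal N(-b\dl,W\bI)$, which cancels a fraction $b$ of the update and adds noise. Under this shift Eve's density would be
\begin{equation}
p^\circ_{\dl}(\by)=\varphi_{1+W}(\by-a\dl),
\end{equation}
and her FIM would be $\frac{a^2}{1+W}\bI$. For a threshold $\theta>0$, define
\begin{equation}
\chi(\bx)=\frac{1}{1+\varphi_W(\bx)/\theta},\qquad \omega(\bx)=\chi(\bx)\varphi_W(\bx).
\end{equation}
The weight $\omega\le\min\{\theta,\varphi_W\}$ is a Gaussian density with its peak smoothly cut off. RandShift selects shifts by the rule
\begin{equation}
\label{rule}
q_i(\dl)=\frac{\omega(\bc_i+b\dl)}{\sum_{j=1}^M\omega(\bc_j+b\dl)}.
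\end{equation}
The threshold and the vectors $\bc_i$ are chosen in the next section.

\section{Model Shift Design}
We work under two assumptions.

\textbf{Assumption 1.} Each update lies in $\cB=\{\dl:\|\dl\|^2\le dP\}$, where $P>0$ is known. Clipping enforces this.

\textbf{Assumption 2.} The updates of a round are determined by the data and the current model. The noise vectors and the agents' random seeds, over all $k$ and $n$, are independent of each other and of the data and the initial model.

For a privacy level $\lambda$ and a power budget $\Gamma\in(0,\infty]$, the design problem is
\begin{align}
\mathcal P:\ \min\ &\log M \nonumber\\
\text{s.t. }&\bJ(\dl)\preceq\lambda\bI &&\forall\dl\in\cB,\\
&\E\|\dl+\bS\|^2\le d\Gamma &&\forall\dl\in\cB. \label{power}
\end{align}
Its solution will be expressed through
\begin{align}
r(a,W)&=\frac12\log\Big[(1+W)\Big(1+\frac{(1-a)^2P}{W}\Big)\Big],\\
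R^*(\lambda,\Gamma)&=\inf r(a,W), \label{rstar}
\end{align}
where the infimum is over $a\in[0,1]$ and $W>0$ such that
\begin{equation}
\label{feas}
a^2\le\lambda(1+W),\qquad a^2P+W\le\Gamma.
\end{equation}
We first record why the shifts must be randomized.

\begin{lemma}
\label{rank}
Let $\bS=\bc(f(\dl))$, where $f:\R^d\to\R^j$ and $\bc:\R^j\to\R^d$ are differentiable. Then at least $d-j$ eigenvalues of $\bJ(\dl)$ are at least $1$.
\end{lemma}
\begin{proof}
Here $\bJ=\myb{G}^T\myb{G}$, where $\myb{G}$ is the Jacobian of $\dl+\bc(f(\dl))$. On the null space of the Jacobian of $f$, whose dimension is at least $d-j$, the matrix $\myb{G}$ acts as the identity. Apply the Courant--Fischer theorem.
\end{proof}
Hence no differentiable choice of the shift function or of the shift direction in \cite{modshift,maxmod} lowers a second eigenvalue. The next lemma shows that RandShift controls all of them.

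\begin{lemma}
\label{cover}
Fix $a\in[0,1]$, $W>0$ and $R>r(a,W)$. There is $c>0$ such that, for all large $d$, some design of the form (\ref{rule}) with $M=\lfloor e^{dR}\rfloor$ satisfies, for every $\dl\in\cB$,
\begin{align}
\TV(p_{\dl},p^\circ_{\dl})&\le e^{-cd},\label{c1}\\
\Big\|\bJ(\dl)-\frac{a^2}{1+W}\bI\Big\|_{\mathrm{op}}&\le e^{-cd},\label{c2}\\
\E\|\dl+\bS\|^2&\le d(a^2P+W)+e^{-cd}.\label{c3}
\end{align}
\end{lemma}
\begin{proof}
Implied constants depend only on $P,a,W,R$. Since $e^{2r(a,W)}=(W+b^2P)/\tau$, we can pick $\eta\in(0,1)$ such that, with $Q=W+b^2P+\eta$,
\[
3\gamma:=R-\tfrac12\log(Q/\tau)-\eta>0.
\]
Let $\cA$ be the centered ball of radius $\sqrt{dQ}$. Its volume $v$ is at most $(2\pi eQ)^{d/2}$ by the maximum entropy bound. Set
\[
\theta=e^{\eta d}(2\pi e\tau)^{-d/2},\qquad \epsilon=e^{-\gamma d},
\]
so that $M/(v\theta)\ge e^{3\gamma d}/2$. Let $\cB^+$ be the centered ball of radius $\sqrt{dP}+1$. Differentiation gives
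\begin{equation}
\label{der}
\nabla\chi=\chi(1-\chi)\frac{\bx}{W},\qquad \nabla\log\omega=-\chi\frac{\bx}{W}.
\end{equation}

\emph{Step 1: choice of the shifts.} For $\dl\in\cB^+$ and $\bmu\in\cA$, consider the functions
\begin{align*}
g_{\dl}(\bs)&=\omega(\bs+b\dl),\\
f_{\dl,\bmu}(\bs)&=\chi(\bs+b\dl)\min\{\varphi_\tau(\bs-\bmu),\theta\}.
\end{align*}
Each such function $F$ has $0\le F\le\theta$ and $\int F\le1$. Draw the $\bc_i$ independently and uniformly from $\cA$, and put
\[
\mathrm{err}(F)=\frac vM\sum_{i=1}^M F(\bc_i)-\int_{\cA}F.
\]
The variables $vF(\bc_i)$ lie in $[0,v\theta]$ and have variance at most $v\theta$. By Bernstein's inequality,
\[
\Pr\{|\mathrm{err}(F)|>\epsilon\}\le2e^{-M\epsilon^2/(3v\theta)}\le2\exp(-e^{\gamma d}/6).
\]
The quantities $v$, $\theta$ and $\sup\|\nabla\varphi_\tau\|$ are at most $e^{O(d)}$. Together with (\ref{der}), this shows that $\mathrm{err}(F)$ is $e^{O(d)}$-Lipschitz in $(\dl,\bmu)$ for every choice of the $\bc_i\in\cA$. A fixed net of $e^{O(d^2)}$ points of $\cB^+\times\cA$ therefore determines it to within $\epsilon$. By a union bound over the net, for large $d$ we can fix the $\bc_i$ so that $|\mathrm{err}(F)|\le3\epsilon$ for all these functions at once.

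\emph{Step 2: total variation.} Fix $\dl\in\cB^+$ and let $\bmu=\bmu(\by)=-b\dl+\tau(\by-a\dl)$. Completing the square gives
\begin{equation}
\label{square}
\varphi_W(\bs+b\dl)\,\varphi_1(\by-\dl-\bs)=p^\circ_{\dl}(\by)\,\varphi_\tau(\bs-\bmu).
\end{equation}
Whenever $\bmu\in\cA$, Equations (\ref{mix}), (\ref{rule}), (\ref{square}) and Step 1 yield
\begin{align*}
\frac{p_{\dl}(\by)}{p^\circ_{\dl}(\by)}&\ge\frac{\sum_if_{\dl,\bmu}(\bc_i)}{\sum_ig_{\dl}(\bc_i)}\\
&\ge\frac{\int_{\cA}f_{\dl,\bmu}-3\epsilon}{1+3\epsilon}\ge\int_{\cA}f_{\dl,\bmu}-6\epsilon.
\end{align*}
Let $\bY^\circ=\dl+\bS^\circ+\bZ$ and $\bmu^\circ=\bmu(\bY^\circ)$. The joint density of $(\bS^\circ,\bY^\circ)$ is (\ref{square}). Since $\int_{\cA}f_{\dl,\bmu}\le1$ and $\TV=1-\int\min\{p_{\dl},p^\circ_{\dl}\}$, we obtain
\[
\TV(p_{\dl},p^\circ_{\dl})\le6\epsilon+1-\E\,\Xi,
\]
where
\[
\Xi=1_{\{\bmu^\circ,\bS^\circ\in\cA\}}\,\chi(\bS^\circ+b\dl)\min\Big\{1,\frac{\theta}{\varphi_\tau(\bS^\circ-\bmu^\circ)}\Big\}.
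\]
The vectors $\bS^\circ$ and $\bmu^\circ$ are Gaussian, with mean $-b\dl$ and covariances $W\bI$ and $(W-\tau)\bI$. Their mean squared norms are at most $d(Q-\eta/2)$ for large $d$. By Gaussian concentration of the norm, both lie in $\cA$ with probability $1-e^{-\Omega(d)}$.

Each of $\varphi_W(\bS^\circ+b\dl)$ and $\varphi_\tau(\bS^\circ-\bmu^\circ)$ is at most $(2\pi\tau)^{-d/2}e^{-X/2}$ for some chi-squared variable $X$ with $d$ degrees of freedom. This is at most $\theta e^{-\eta d/2}$ when $X\ge(1-\eta)d$, an event of probability $1-e^{-\Omega(d)}$. On the intersection of these four events, $\Xi\ge1-e^{-\eta d/2}$. Thus, for some $\epsilon_1=e^{-\Omega(d)}$,
\begin{equation}
\label{tvplus}
\TV(p_{\dl},p^\circ_{\dl})\le\epsilon_1\qquad\forall\dl\in\cB^+.
\end{equation}

\emph{Step 3: Fisher information.} We pass from (\ref{tvplus}) to derivatives by a Landau-type interpolation. Fix $\dl\in\cB$ and a unit vector $\be$. For $t\in[0,1]$, write $p_t=p_{\dl+t\be}$ and $p_t^\circ=p^\circ_{\dl+t\be}$, and let primes denote derivatives in $t$. For smooth functions $\ell_i(t)$,
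\begin{equation}
\label{lse}
\begin{split}
\big(\log\textstyle\sum_ie^{\ell_i}\big)'&=\langle\ell'\rangle,\\
\big(\log\textstyle\sum_ie^{\ell_i}\big)''&=\langle\ell''\rangle+\mathrm{Var}(\ell'),
\end{split}
\end{equation}
where the mean and variance use weights proportional to $e^{\ell_i}$.

All the $\bc_i$ and all points of $\cB^+$ have norm $O(\sqrt d)$. By (\ref{der}), the first two derivatives of $\log\omega(\bc_i+b(\dl+t\be))$ are $O(\sqrt d)$ and $O(d)$. By (\ref{lse}), the same holds for $\log q_i(\dl+t\be)$. So the logarithm of each term of (\ref{mix}) has first derivative $\be^T\by+O(\sqrt d)$ and second derivative $O(d)$, uniformly in $i$, $t$ and $\by$. The common term $\be^T\by$ does not affect the variance in (\ref{lse}), and hence
\[
(\log p_t)'=\be^T\by+O(\sqrt d),\qquad(\log p_t)''=O(d).
\]
It follows that $|(\sqrt{p_t})''|\le O(d+(\be^T\by)^2)\sqrt{p_t}$. Under $p_t$, the variable $\be^T\bY$ is a standard Gaussian plus a term bounded by $O(\sqrt d)$. Therefore $\|(\sqrt{p_t})''\|_2=O(d)$, where $\|\cdot\|_2$ is the $L^2(d\by)$ norm. Direct differentiation gives the same bound for $p_t^\circ$.

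Let $H_t=\sqrt{p_t}-\sqrt{p_t^\circ}$. By (\ref{tvplus}), $\|H_t\|_2^2\le2\epsilon_1$. Taylor's formula with integral remainder and Minkowski's inequality give
\[
\|H_0'\|_2\le\frac{2\sqrt{2\epsilon_1}}{t}+O(d)\,t.
\]
Taking $t=\epsilon_1^{1/4}$ shows that $\|H_0'\|_2\le e^{-\Omega(d)}$. At $t=0$,
\[
4\|(\sqrt{p_t})'\|_2^2=\be^T\bJ(\dl)\be,\quad 4\|(\sqrt{p_t^\circ})'\|_2^2=\frac{a^2}{1+W}.
\]
The triangle inequality now proves (\ref{c2}).

\emph{Step 4: power.} By the Cauchy--Schwarz inequality,
\[
\Big|\int\|\by\|^2(p_{\dl}-p^\circ_{\dl})\,d\by\Big|\le O(d)\,\|H_0\|_2,
\]
because $\E\|\bY\|^4=O(d^2)$ under both densities. Subtracting the noise energy $d$ from both second moments gives (\ref{c3}).
\end{proof}

We turn to lower bounds on $M$. To pass from Fisher information to entropy, we use a classical result \cite{stam,dct}.

\begin{lemma}
\label{stam}
(Stam's inequality). If $\bU\in\R^d$ has finite second moment and a density $g$ such that $\sqrt g$ has a square-integrable gradient, then
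\[
\EP(\bU)\;\E\|\nabla\log g(\bU)\|^2\ge d.
\]
\end{lemma}

The following inequality is the core of the converse. The shift may depend on the update in any way.

\begin{lemma}
\label{entropy}
Let $\dl$ be random, with a bounded density of bounded support and $\E\|\dl\|^2\le dP$. Let $\bS$ take at most $M$ values, and let $\bZ$ in (\ref{eve}) be independent of $(\dl,\bS)$. Put $\nu=\EP(\bY)$ and let $0<D\le\EP(\dl|\bY)$. Then $\nu>1$, $D\le P$, and for every $u\in[0,1]$,
\begin{equation}
\label{key}
M^{2/d}\ge\nu D/T(u),
\end{equation}
where
\begin{align*}
T(u)={}&(1-u)^2P+u^2(\nu-1)\\
&+2u(1-u)\sqrt{\nu(P-D)}.
\end{align*}
\end{lemma}
\begin{proof}
The density $p$ of $\bY$ is smooth and positive. Let $F_i$ be the conditional distribution function of $Y_i$ given $Y_1,\dots,Y_{i-1}$, and let $\Phi$ be the standard normal distribution function. The Knothe--Rosenblatt map
\[
\Psi_i(\by)=\Phi^{-1}\big(F_i(y_i\,|\,y_1,\dots,y_{i-1})\big)
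\]
is smooth and triangular, has $\partial_i\Psi_i>0$, and sends $\bY$ to a standard Gaussian vector (see \cite{rioul}). Differentiation gives $\prod_i\partial_i\Psi_i(\by)=p(\by)/\varphi_1(\Psi(\by))$.

Let $B$ bound the coordinates of $\dl+\bS$ in absolute value. Each conditional law $F_i$ is a standard Gaussian convolved with a law on $[-B,B]$. Hence
\[
|\Psi_i(\by)-y_i|\le B,\qquad|\log\partial_i\Psi_i(\by)|\le2B|y_i|+B^2.
\]
These bounds justify the expectations and the integration by parts below.

Put $\bV=\sqrt\nu\,\Psi(\bY)\sim\mathcal N(\myb{0},\nu\bI)$ and $\psi_i=\sqrt\nu\,\partial_i\Psi_i(\bY)$. By the definition of $\nu$,
\begin{equation}
\label{zero}
\sum_i\E\log\psi_i=\frac d2\log(2\pi e\nu)-h(\bY)=0.
\end{equation}
Gaussian integration by parts gives $\E[Z_iV_i]=\E\psi_i$. Since $\psi_i\ge1+\log\psi_i$, we have $\E[\bZ^T\bV]\ge d$, and so
\begin{equation}
\label{vz}
\E\|\bV-\bZ\|^2\le d(\nu-1).
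\end{equation}
Next, let $\rho=\E[\dl^T\bV]/d$. As $\bV$ is a function of $\bY$,
\[
D\le\EP(\dl|\bY)\le\frac1d\,\E\Big\|\dl-\frac\rho\nu\bV\Big\|^2\le P-\frac{\rho^2}\nu.
\]
Thus $D\le P$. Since $\E[\dl^T\bZ]=0$, we also have
\begin{equation}
\label{dv}
\E[\dl^T(\bV-\bZ)]\le d\sqrt{\nu(P-D)}.
\end{equation}

Now define
\[
\bU=(1-u)\dl+u(\bV-\bZ).
\]
By (\ref{vz}) and (\ref{dv}), $\E\|\bU\|^2\le d\,T(u)$. For fixed $(\bS,\bZ)$, the map $\dl\mapsto\bU$ is triangular, with diagonal derivatives $1-u+u\psi_i\ge\psi_i^u>0$. It is therefore injective. The change of variables formula and (\ref{zero}) give
\begin{align*}
h(\bU)&\ge h(\bU|\bS,\bZ)\\
&=h(\dl|\bS)+\sum_i\E\log(1-u+u\psi_i)\ge h(\dl|\bS).
\end{align*}
Since $h(\dl|\bS)\ge h(\dl)-\log M>-\infty$, we conclude that
\begin{equation}
\label{ds}
0<\EP(\dl|\bS)\le T(u).
\end{equation}
The case $u=1$ shows that $\nu>1$. Finally,
\begin{align*}
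\log M&\ge I(\bS;\dl,\bY)\\
&=h(\bY)+h(\dl|\bY)-h(\dl|\bS)-h(\bZ).
\end{align*}
Exponentiating and applying (\ref{ds}) gives (\ref{key}).
\end{proof}

We can now solve $\mathcal P$ to first order in $d$. This is our main result.

\begin{prop}
\label{main}
Let $0\le\lambda<1$ and $0<\Gamma\le\infty$. Suppose that $\Gamma\ge P$, or that $\lambda=0$, or more generally that
\begin{equation}
\label{cond}
\frac{\Gamma^2}{1+\Gamma}>\frac{\lambda P^2}{1+\lambda P},
\end{equation}
where the left side is infinite if $\Gamma=\infty$.

(a) For every $R>R^*(\lambda,\Gamma)$ there is $c>0$ such that, for all large $d$, a RandShift design of secret rate at most $R$ satisfies (\ref{power}) and
\[
\bJ(\dl)\preceq\max\{\lambda,e^{-cd}\}\,\bI\qquad\forall\dl\in\cB.
\]

(b) Every sequence of shift designs that satisfies (\ref{power}) and
\[
\limsup_{d\to\infty}\ \sup_{\dl\in\cB}\ \frac1d\tr\bJ(\dl)\le\lambda
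\]
has $\liminf_{d\to\infty}(\log M)/d\ge R^*(\lambda,\Gamma)$.

In particular, the threshold rate for driving the entire FIM to zero is
\begin{equation}
\label{thr}
R^*(0,\Gamma)=\begin{cases}\log(1+\sqrt P),&\Gamma\ge\sqrt P,\\[2pt]
\frac12\log\frac{(1+\Gamma)(P+\Gamma)}{\Gamma},&\Gamma<\sqrt P.\end{cases}
\end{equation}
\end{prop}
\begin{proof}
For (a), choose $(a,W)$ satisfying (\ref{feas}) with $r(a,W)<R$. Replace it by $(sa,s^2W)$, with $s<1$ so close to $1$ that the rate inequality persists. The second constraint in (\ref{feas}) becomes strict. If $\lambda>0$ so does the first, and if $\lambda=0$ then $a=0$. Lemma~\ref{cover} gives the claim.

For (b), fix $\lambda'\in(\lambda,1)$ that also satisfies (\ref{cond}). We show that $\log M\ge dR^*(\lambda',\Gamma)$ for large $d$, and then let $\lambda'\downarrow\lambda$.

\emph{Step 1: a prior on $\cB$.} Draw $\dl$ from the density $\pi_0$ proportional to $(1-t)_+^{\alpha}$, where $t=\|\dl\|^2/(dP)$ and $\alpha=2+\sqrt d$. Then $t$ has the $\mathrm{Beta}(d/2,\alpha+1)$ law, and
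\begin{align}
\E\|\nabla\log\pi_0\|^2&=\frac{4\alpha^2}{dP}\,\E\frac{t}{(1-t)^2}=\frac{\alpha(d+2\alpha)}{(\alpha-1)P}\nonumber\\
&=\frac dP\big(1+O(d^{-1/2})\big).\label{prior}
\end{align}
We bound $\EP(\dl|\bY)$ as in Efroimovich's inequality \cite{efro}. For each $\by$, the posterior density of $\dl$ has a continuously differentiable square root of compact support. Its score is $\nabla\log\pi_0+\nabla_{\dl}\log p_{\dl}(\by)$. The second term has mean zero given $\dl$, so the mean squared norm of the score is $\E\|\nabla\log\pi_0\|^2+\E\tr\bJ(\dl)$. For large $d$ this is at most $d(1/P+\lambda')$. Applying Lemma~\ref{stam} to each posterior, and then Jensen's inequality, we get
\[
\EP(\dl|\bY)\ge D:=\frac{P}{1+\lambda'P}.
\]
Also $\nu=\EP(\bY)\le1+\Gamma$ by (\ref{power}).

\emph{Step 2: choice of $u$.} For $x>1$ define
\[
a_x=\frac{\sqrt{x(P-D)}}{P},\qquad W_x=\frac{xD}{P}-1.
\]
Since $P-D=\lambda'PD$, these satisfy
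\begin{equation}
\label{ax}
a_x^2=\lambda'(1+W_x),\qquad a_x^2P+W_x=x-1.
\end{equation}
With $(a,W)=(a_\nu,W_\nu)$, Lemma~\ref{entropy} reads
\begin{equation}
\label{key2}
M^{2/d}\ge\frac{P(1+W)}{P(1-u+ua)^2+u^2W},\quad u\in[0,1].
\end{equation}
The function $(x-1)^2/x$ increases from $0$ to $\infty$ on $x>1$. Let $x_0$ be the point where it equals $P-D=\lambda'P^2/(1+\lambda'P)$. By (\ref{cond}) and $\lambda'<1$, we have $x_0<1+\min\{\Gamma,P\}$. In the three cases below, ``feasible'' refers to (\ref{feas}) with $\lambda'$.

\emph{Case 1: $\nu\ge x_0$ and $a<1$.} Then $\nu-1\ge aP$, so $W\ge a(1-a)P>0$. The pair $(a,W)$ is feasible by (\ref{ax}), and
\[
u=\frac{(1-a)P}{(1-a)^2P+W}
\]
lies in $[0,1]$. For this $u$, the denominator in (\ref{key2}) equals $PW/((1-a)^2P+W)$. Hence $M^{2/d}\ge e^{2r(a,W)}$.

\emph{Case 2: $\nu\ge x_0$ and $a\ge1$.} By (\ref{ax}), $W>0$ and $(1,W)$ is feasible. Taking $u=0$ gives $M^{2/d}\ge1+W=e^{2r(1,W)}$.

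\emph{Case 3: $\nu<x_0$.} Write $(a_0,W_0)=(a_{x_0},W_{x_0})$. Then $a_0P=x_0-1<P$ and $W_0=a_0(1-a_0)P>0$, so this pair is feasible. Taking $u=1$ in (\ref{key}) gives
\[
M^{2/d}\ge\frac{\nu D}{\nu-1}\ge\frac{x_0D}{x_0-1}=\frac{1+W_0}{a_0}=e^{2r(a_0,W_0)}.
\]
In every case $\log M\ge dR^*(\lambda',\Gamma)$.

\emph{Step 3: the limit.} Let $\lambda_j\downarrow\lambda$. Choose $(a^{(j)},W^{(j)})$ feasible for $\lambda_j$, with $r$ within $1/j$ of $R^*(\lambda_j,\Gamma)\le R^*(\lambda,\Gamma)<\infty$. The $W^{(j)}$ are bounded above, because $r\ge\frac12\log(1+W)$. They are also bounded away from zero. Indeed, along a subsequence with $W^{(j)}\to0$ we would have $\limsup a^{(j)}\le\sqrt\lambda<1$, which forces $r\to\infty$. A limit point of the pairs is thus feasible for $\lambda$. By continuity of $r$, $R^*(\lambda_j,\Gamma)\to R^*(\lambda,\Gamma)$. This proves (b).

If $\lambda=0$, then $a=0$ and $e^{2r}=1+P+W+P/W$. This is least at $W=\min\{\Gamma,\sqrt P\}$, which gives (\ref{thr}).
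\end{proof}

The converse extends in two ways. First, suppose that $L$ updates, ranging over $\cB^L$, are protected by one joint design, with the power and trace constraints averaged over all $Ld$ coordinates. The product of $L$ copies of $\pi_0$ has the same second moment and Fisher information per coordinate as $\pi_0$. The proof therefore applies in dimension $Ld$ and gives the same rate. Neither block design nor cooperation between agents reduces the cost.

Second, the lower bound (\ref{thr}) does not depend on measuring privacy by the FIM. By (\ref{prior}) and Lemma~\ref{stam}, $\EP(\dl)\ge P-o(1)$ under $\pi_0$. If $I(\dl;\bY)=o(d)$ under this prior, then $\EP(\dl|\bY)\ge P-o(1)$, and Steps 2 and 3 apply with $\lambda=0$. No smoothness of the $q_i$ is needed for this.

The designs of Lemma~\ref{cover} need large $d$ and an exponentially long list. The next design is explicit and acts on each coordinate separately. Its list is countable, so we measure its cost by the mean length of a prefix code.

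\begin{prop}
\label{lattice}
Let $d\ge1$, $W>0$, $\xi\ge5$ and $\Delta=2\pi\sqrt{\tau/\xi}$. Draw the coordinates of $\bS$ independently from $\Delta\mathbb Z$, with
\[
\Pr\{S_i=s\}\propto\exp\big(-(s+\delta_i)^2/(2W)\big).
\]
Then, for every $\dl\in\R^d$,
\[
\bJ(\dl)\preceq\frac{25\,\xi e^{-\xi}}{\tau}\bI,\qquad\E\|\dl+\bS\|^2\le3dW.
\]
One prefix code for $\bS$ has mean length, in nats, at most $d\,(r(0,W)+\frac12\log\xi+1)+1$ for every $\dl\in\cB$.
\end{prop}
\begin{proof}
By independence the FIM is diagonal, so we consider one coordinate. For $t\ge\tau$, put $\xi_t=\xi t/\tau\ge5$. Poisson summation gives
\begin{align*}
A_t(x)&:=\Delta\sum_{s\in\Delta\mathbb Z}\varphi_t(s-x)\\
&=1+2\sum_{j\ge1}e^{-\xi_tj^2/2}\cos(2\pi jx/\Delta).
\end{align*}
We have $\sum_{j\ge1}j^2e^{-\xi_tj^2/2}\le1.01e^{-\xi_t/2}$, and so $A_t\ge0.83$. Termwise differentiation yields
\[
\frac{|A_t'|}{A_t}\le\frac{5\pi}{\Delta}e^{-\xi/2},\qquad\frac{t|A_t''|}{A_t}\le2.5\,\xi_te^{-\xi_t/2}\le2.
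\]
By (\ref{square}) with $a=0$,
\[
p_\delta(y)=\varphi_{1+W}(y)\,A_\tau(\tau y-\delta)/A_W(-\delta).
\]
The score is thus at most $10\pi e^{-\xi/2}/\Delta$ in absolute value. Squaring gives the bound on $\bJ$. The identity $x^2\varphi_W=W\varphi_W+W^2\varphi_W''$ gives
\[
\E(\delta+S)^2=W+W^2A_W''(-\delta)/A_W(-\delta)\le3W.
\]
For $\dl\in\cB$ it follows that
\[
\E\|\bS\|^2\le d(\sqrt{3W}+\sqrt P)^2\le4d(W+P).
\]
Put $\sigma^2=4(W+P)/\Delta^2$. Encode $\bS/\Delta$ by the Shannon code for the law on $\mathbb Z^d$ proportional to $e^{-\|\bx\|^2/(2\sigma^2)}$. Its normalizing constant is at most $(1+\sigma\sqrt{2\pi})^d$, so the mean length is at most $d/2+d\log(1+\sigma\sqrt{2\pi})+\log2$. To finish, note that
\[
1+\sigma\sqrt{2\pi}=1+e^{r(0,W)}\sqrt{2\xi/\pi}\le1.3\,e^{r(0,W)}\sqrt\xi
\]
and $\frac12+\log1.3<1$.
\end{proof}

For fixed $P$ and $W=\sqrt P$, this design reaches a small level $\lambda$ at a rate that exceeds $\log(1+\sqrt P)$ by at most $\frac12\log\log(1/\lambda)+O(1)$.

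Either design can also keep the exact zero in (\ref{old}). First apply the Mean scheme of \cite{modshift}, which replaces $\dl$ by $\myb{\Pi}\dl$ with $\myb{\Pi}=\bI-\myb{1}\myb{1}^T/d$, and then shift $\myb{\Pi}\dl$ as above. Eve's FIM becomes $\myb{\Pi}\bJ(\myb{\Pi}\dl)\myb{\Pi}$. It is singular, and its other eigenvalues obey our bounds. The secret is then an integer and a real number, which can be stored in the integer and fractional parts of one scalar. So (\ref{old}) is strengthened, for every $d\ge2$, within the budget of one secret scalar used in \cite{modshift}. An exact real number can carry unlimited information, however, which is why we count bits. In that measure, Proposition~\ref{main}(b) shows that a length linear in $d$ is unavoidable if every direction is to be hidden.

\section{Convergence}
We now follow Bob and Eve through the entire training run. Eve may use any dependence between updates, across agents or across rounds.

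\begin{prop}
\label{conv}
Let every agent use the design of Lemma~\ref{cover} in every round, and put $\varepsilon=KNe^{-cd}$.

(a) For every realization of the noise, Bob's iterates equal those of the algorithm without shifts.

(b) Eve's FIM for all $KN$ updates jointly has largest eigenvalue at most $a^2/(1+W)+e^{-cd}$.

(c) For every dataset, Eve's transcript is within total variation distance $\varepsilon$ of $(a\dl_k(n)+\tilde{\myb{z}}_k(n))_{k,n}$. Here the $\tilde{\myb{z}}_k(n)$ are i.i.d.\ $\mathcal N(\myb{0},(1+W)\bI)$ and independent of the updates.

(d) Let $a=0$. For every prior on the data, every loss $\ell$ with values in $[0,1]$ and every estimator $\hat{\myb{w}}$ based on the transcript,
\[
\E\,\ell(\hat{\myb{w}},\myb{w}^*)\ge\inf_{\myb{w}}\E\,\ell(\myb{w},\myb{w}^*)-\varepsilon.
\]
\end{prop}
\begin{proof}
The shifts cancel in (\ref{bob}), and (a) follows by induction on $n$. The updates are therefore functions of the data, the initial model and Bob's noise alone. Condition on these. By Assumption 2, Eve's observations are then independent, with densities $p_{\dl_k(n)}$.

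The joint FIM is thus block diagonal, and (\ref{c2}) gives (b). Total variation is subadditive over products, so (\ref{c1}) gives (c) conditionally, and averaging preserves the bound. If $a=0$, the reference transcript in (c) is independent of the data. No estimator based on it beats the best constant. Replacing it by the true transcript changes the expected loss by at most $\varepsilon$, which proves (d).
\end{proof}

Every convergence guarantee for Bob thus carries over. Suppose that Eve accumulates her observations, as in the convergence test of \cite{modshift}. By (c), outside an event of probability $\varepsilon$ under a suitable coupling, her increments equal $a\sum_k\frac{m_k}{m}\dl_k(n)$ plus white Gaussian noise. They settle to a noise floor whenever the averaged update tends to zero. The variance of this floor is $1+W$ times its usual value, so we do not claim that an Eve who knows her noise level cannot detect the shifts.

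\section{Numerical Results}
Table~\ref{tab} evaluates (\ref{thr}) for $\Gamma\ge\sqrt P$. Its entries come from the formulas, not from simulation. The optimal design transmits at power $\sqrt P$, which is below the power $P$ needed without shifts whenever $P>1$. The optimal rate is strictly above $\frac12\log_2(1+P)$, the capacity of Eve's channel at power $P$. The gap is at most half a bit, since $(1+\sqrt P)^2\le2(1+P)$.

\begin{table}[t]
\caption{Cost per coordinate of driving the whole FIM to zero}
\label{tab}
\centering
\begin{tabular}{l|cccc}
\hline
$P$ & 1 & 9 & 49 & 225\\
\hline
Optimal secret rate (bits) & 1 & 2 & 3 & 4\\
$\frac12\log_2(1+P)$ & 0.50 & 1.66 & 2.82 & 3.91\\
Transmit power divided by $P$ & 1 & 1/3 & 1/7 & 1/15\\
\hline
\end{tabular}
\end{table}

For comparison, consider noise injection, in which $\bS$ is drawn without regard to $\dl$. If $\bJ\preceq\lambda\bI$, then Lemma~\ref{stam} gives $\EP(\bS+\bZ)\ge1/\lambda$. Hence
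\[
\log M\ge h(\bS+\bZ)-h(\bZ)\ge\tfrac d2\log(1/\lambda),
\]
and the injected power is at least $1/\lambda-1$. For $P=9$ and $\lambda=10^{-6}$, noise injection needs more than $9.9$ secret bits per coordinate and power of about $10^6$. For large $d$, RandShift reaches the same level at any rate above $2$ bits, with power $3$.

\section{Conclusions}
Randomized shifts strengthen the singular FIM of ModShift to one that is exponentially small in every direction, with no effect on Bob's training. We found the least secret rate that achieves this under every power budget, and the exact tradeoff between rate and Fisher information whenever the budget allows unprotected transmission. The protection extends to all rounds and all estimators of the model. Two questions are left open: the tradeoff when the power is so low that (\ref{cond}) fails, and a polynomial-time design that attains the optimal rate.

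\end{document}
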